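\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\out}{\mathrm{out}}

\title{Doubly Accelerated Decentralized Gradient Descent Ascent\\ for Finite-Sum Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex-strongly-concave minimax problems whose $N$ components are spread over $K$ workers in a network with spectral gap $1-\lambda$. The sample and communication complexities of Gao's DSGDA are cubic in the condition number $\kappa$, and later work made both quadratic. We give a method that finds an $\epsilon$-stationary point with $O(\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}/\epsilon^{2})$ component gradients in total and $O\big(\frac{\sqrt\kappa\log(2\kappa K)}{\sqrt{1-\lambda}\,\epsilon^2}\big)$ communication rounds, apart from additive terms independent of $\epsilon$. The sample bound matches the known lower bound under mean-squared smoothness up to a constant. For large $\kappa$ it improves even the best single-machine bound, by a factor $\log^2\kappa$. We also show that, among zero-respecting methods, the number of rounds is optimal up to the logarithm.
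\end{abstract}

\section{Introduction}
The subject of this paper is the decentralized finite-sum minimax problem
\begin{equation}\label{loss}
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}F(x,y)\triangleq\frac1K\sum_{k=1}^Kf^{(k)}(x,y),\qquad f^{(k)}\triangleq\frac1n\sum_{i=1}^nf_i^{(k)}.
\end{equation}
Worker $k$ has access to the $n$ components of $f^{(k)}$ and talks only to its neighbors. We write $N=Kn$. The function $F$ is $L$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y$, with $\kappa=L/\mu$. The goal is a point at which the gradient of $\Phi(x)=\max_yF(x,y)$ has norm at most $\epsilon$. AUC maximization, robust learning and multi-agent policy evaluation all lead to problems of this form.

Two costs matter: the number of component gradients (sample complexity) and the number of communication rounds. Gao \cite{gao} gave the bounds $O\big(\frac{\sqrt n\kappa^3}{(1-\lambda)^2\epsilon^2}\big)$ samples per worker and $O\big(\frac{\kappa^3}{(1-\lambda)^2\epsilon^2}\big)$ rounds for DSGDA. DREAM \cite{dream} lowered $\kappa^3$ to $\kappa^2$ and improved the dependence on the network. Its authors raised the question of a better dependence on $\kappa$. On a single machine, Zhou \cite{zhou} and Peng, Tang and Jia \cite{peng} recently showed that the sample complexity is $N+\Lambda/\epsilon^2$ up to logarithms, where
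\[
\Lambda\triangleq\min\{\sqrt N\kappa,\;N^{3/4}\sqrt\kappa\}.
\]
For $\kappa\gg\sqrt N$, a factor $\log^2\kappa$ still separates their upper and lower bounds. These results also leave communication open. For example, the method introduced in \cite{zhou} takes order $\kappa/\epsilon^2$ sequential steps, whereas full-gradient methods need only about $\sqrt\kappa/\epsilon^2$.

We show that $\Lambda/\epsilon^2$ samples and $\sqrt\kappa/\epsilon^2$ sequential steps can be had together, over a network, for every $\kappa$. Table~\ref{tab} compares the rates. Our contributions are the following.
\begin{itemize}
\item We give a doubly accelerated decentralized gradient descent ascent method, DA-DGDA. In the leading terms it improves on DREAM by a factor of at least $\kappa$ in samples and, up to a logarithm, by $\kappa^{3/2}$ in rounds. Its smoothness and concavity assumptions are weaker than those of \cite{gao,dream}.
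\item The leading term of its sample complexity contains no logarithm. This removes the $\log^2\kappa$ gap of \cite{peng} from that term, already for $K=1$.
\item We prove a communication lower bound. It is matched up to one logarithm with gossip, and up to a constant on lines, rings and grids with tree averaging.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|cc}
\toprule
Methods & Samples, summed over workers & Communication rounds\\
\midrule
DSGDA \cite{gao} & $O\big(\frac{\sqrt{KN}\kappa^3}{(1-\lambda)^2\epsilon^2}\big)$ & $O\big(\frac{\kappa^3}{(1-\lambda)^2\epsilon^2}\big)$\\
DREAM \cite{dream} & $O\big(\frac{\sqrt N\kappa^2}{\epsilon^2}\big)$ & $O\big(\frac{\kappa^2\log K}{\sqrt{1-\lambda}\,\epsilon^2}\big)$\\
One machine, $\kappa\le\sqrt N$ \cite{zhou,peng} & $O\big(\frac{\Lambda}{\epsilon^2}\big)$ & --\\
One machine, $\kappa>\sqrt N$ \cite{peng} & $O\big(\frac{\Lambda\log^2(2+\kappa)}{\epsilon^2}\big)$ & --\\
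\midrule
DA-DGDA (Option I) & $O\big(\frac{\Lambda}{\epsilon^2}\big)$ & $O\big(\frac{\sqrt\kappa\log(2\kappa K)}{\sqrt{1-\lambda}\,\epsilon^2}\big)$\\
Lower bounds & $\Omega\big(\frac{\Lambda}{\epsilon^2}\big)$ \cite{zhou,peng} & $\Omega\big(\frac{\sqrt\kappa}{\sqrt{1-\lambda}\,\epsilon^2}\big)$ (Theorem~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Terms that grow with $1/\epsilon$, omitting $L$ and the initial gap. All listed methods except DSGDA have an additive sample cost of at least $N$. Corollary~\ref{cor} gives our full bounds, including an option without that cost.}
\label{tab}
\end{table}

\section{Related Work}
\subsection{Minimax Optimization}
With full gradients, descent ascent needs $O(\kappa^2/\epsilon^2)$ steps \cite{lin}. Adding a slowly moving proximal center \cite{smoothed} gives $O(\kappa/\epsilon^2)$, with a final refinement that converts the result to stationarity of $\Phi$ \cite{yang}. Accelerated proximal schemes reach $\sqrt\kappa/\epsilon^2$ up to logarithms \cite{linnear,zhang}, matching the lower bounds of \cite{li,zhang}.

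For finite sums, SREDA \cite{sreda} has leading term $\sqrt N\kappa^2/\epsilon^2$ when $N\ge\kappa^2$, and Catalyst \cite{zhang} costs $\tilde O((N+N^{3/4}\sqrt\kappa)/\epsilon^2)$. The closest results are \cite{zhou,peng}. Our method shares three features with the method RPDA of \cite{zhou}: several primal steps per dual step, a recursive estimator kept across proximal centers, and a three-phase schedule. RPDA has no momentum.

Our acceleration draws on convex minimization. Katyusha X \cite{katx} places momentum around epochs of SVRG \cite{svrg} for sums of nonconvex components. Murata and Suzuki \cite{murata} use momentum both inside and between epochs to allow large batches of convex components. Our inner loop is of the type of Lan's accelerated stochastic method \cite{lan}. In convex and convex-concave settings, logarithms were removed from accelerated proximal schemes in \cite{recapp,kovalev}. Like \cite{recapp}, we rely on unbiasedness for this purpose.

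\subsection{Decentralized Optimization}
DM-HSGD \cite{xian} treats the online version of (\ref{loss}), while GT-SRVR \cite{taming} and DSGDA \cite{gao} treat finite sums. All three combine recursive variance reduction with gradient tracking. DREAM \cite{dream} adds accelerated multi-round gossip, and we communicate in the same way. The finite-sum bounds of the more recent DAMA framework \cite{dama} are also quadratic in $\kappa$. Xu \cite{xu} reports a number of rounds linear in $\kappa$, using full gradients and local maximization. We know of no earlier decentralized finite-sum method that attains either of our two rates.

\section{Doubly Accelerated Decentralized Gradient Descent Ascent Method}
\subsection{Problem Setup}
\begin{assumption}\label{as:graph}
The mixing matrix $W\in\mathbb R^{K\times K}$ is nonnegative, symmetric and doubly stochastic, and its off-diagonal entries vanish outside the edges of the network. Moreover, $\lambda\triangleq\|W-\frac1K\mb1\mb1^\top\|_2<1$.
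\end{assumption}

We write $z=(x,y)$. A bold letter denotes a family $\mb z=(z^{(1)},\dots,z^{(K)})$ with one vector per worker. Its mean is $\bar z$, and its deviation is the seminorm $[\mb z]=(\sum_k\|z^{(k)}-\bar z\|^2)^{1/2}$. The workers share a random seed. They communicate through a linear operator $\cM$ such that
\begin{equation}\label{mix}
\overline{\cM\mb z}=\bar z,\qquad[\cM\mb z]\le\rho\,[\mb z].
\end{equation}
Let $\chi$ be the number of rounds used by one call of $\cM$. There are two standard implementations.

\emph{Chebyshev gossip} \cite{scaman} takes $\cM=\mathsf T_\chi(W/\lambda)/\mathsf T_\chi(1/\lambda)$, where $\mathsf T_\chi$ is the Chebyshev polynomial of degree $\chi$ (and $\cM=W$ if $\lambda=0$). We have $|\mathsf T_\chi|\le1$ on $[-1,1]$ and $\mathsf T_\chi(1/\lambda)\ge\frac12(1+\sqrt{1-\lambda})^\chi$, so $\chi=\lceil\log_2(2/\rho)/\sqrt{1-\lambda}\,\rceil$ suffices.

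\emph{Tree averaging} sums along a given breadth-first spanning tree and broadcasts the result. It is exact, and $\chi$ is at most twice the diameter. In both implementations, each message of our method consists of $O(d_x+d_y)$ numbers.

\subsection{Method}
For $p\in(0,1]$, define the sampled gradient difference
\[
\cD_p(\mb z,\mb z')^{(k)}=\frac1{pn}\sum_{i\in\mathcal S^{(k)}}\big(\nabla f_i^{(k)}(z^{(k)})-\nabla f_i^{(k)}(z'^{(k)})\big).
\]
Each index belongs to $\mathcal S^{(k)}$ with probability $p$, independently across indices, workers and calls.

Algorithm~\ref{alg} runs in epochs. Epoch $r$ has a proximal center $\mb c_r$ and an anchor point $\mb a_r$. Worker $k$ keeps a PAGE estimator \cite{page} $u_r^{(k)}$ of $\nabla f^{(k)}(a_r^{(k)})$, and $\mb h_r$ tracks the mean of these estimators:
\begin{equation}\label{page}
u_{r+1}^{(k)}=\begin{cases}\nabla f^{(k)}(a_{r+1}^{(k)})&\text{with probability }\pi_r,\\ u_r^{(k)}+\cD_q(\mb a_{r+1},\mb a_r)^{(k)}&\text{otherwise,}\end{cases}
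\qquad\mb h_{r+1}=\cM(\mb h_r+\mb u_{r+1}-\mb u_r).
\end{equation}
The coin is common to all workers and independent of the past. Inside the epoch, a \emph{query} at $\mb z$ returns the SVRG-type estimate
\begin{equation}\label{query}
\mb g(\mb z)=(\mb g_x(\mb z),\mb g_y(\mb z))=\cM\big(\mb h_r+\cD_p(\mb z,\mb a_r)\big).
\end{equation}

\begin{algorithm}[h]
\caption{Doubly Accelerated Decentralized Gradient Descent Ascent (DA-DGDA)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z_0=(x_0,y_0)$; $x_0^{(k)}=c_0^{(k)}=x_0$, $y_0^{(k)}=s_0^{(k)}=w_0^{(k)}=y_0$, $a_0^{(k)}=z_0$; $\mb u_0$; $\mb h_0=\cM\mb u_0$.
\FOR{$r=0,\dots,r_\out-1$}
\STATE $\hat{\mb x}_0=\mb x_r$, \ $\hat{\mb y}_0=\mb v_0=\mb w_r$
\FOR{$t=1,\dots,m$, with $\alpha_t=2/(t+1)$,}
\STATE $\tilde{\mb y}_t=(1-\alpha_t)\hat{\mb y}_{t-1}+\alpha_t\mb v_{t-1}$
\STATE $\hat{\mb x}_{t,0}=\hat{\mb x}_{t-1}$; \ $\hat{\mb x}_{t,i}=\mb c_r-\frac1{2L}\mb g_x(\hat{\mb x}_{t,i-1},\tilde{\mb y}_t)$ for $i=1,\dots,5$; \ $\hat{\mb x}_t=\hat{\mb x}_{t,5}$
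\STATE $\mb v_t=\frac1{m+1}\big(m\mb v_{t-1}+\mb w_r+\frac{mt}{12L}\mb g_y(\hat{\mb x}_t,\tilde{\mb y}_t)\big)$
\STATE $\hat{\mb y}_t=(1-\alpha_t)\hat{\mb y}_{t-1}+\alpha_t\mb v_t$
\ENDFOR
\STATE $\mb v^+=\frac12\mb v_m+\frac1{2m}\sum_{t=1}^m\mb v_t$, \ $\mb s^\circ=\mb s_r+\frac1\theta(\mb v^+-\mb w_r)$, \ $\mb s^+=(1-\frac\theta2)\mb s^\circ+\frac\theta2\hat{\mb y}_m$
\STATE $\mb c^+=\mb c_r+\beta_r\theta(\mb x_r-\mb c_r)$
\STATE $(\mb x_{r+1},\mb y_{r+1},\mb s_{r+1},\mb c_{r+1})=\cM(\hat{\mb x}_m,\hat{\mb y}_m,\mb s^+,\mb c^+)$
\STATE $\mb w_{r+1}=(1-\theta)\mb y_{r+1}+\theta\mb s_{r+1}$, \ $\mb a_{r+1}=(\mb x_{r+1},\mb w_{r+1})$
\STATE Compute $\mb u_{r+1}$ and $\mb h_{r+1}$ by (\ref{page})
\ENDFOR
\STATE Worker $k$ returns $(x_\out^{(k)},y_\out^{(k)})=(x_{r_\out}^{(k)},y_{r_\out}^{(k)})$
\end{algorithmic}
\end{algorithm}

An epoch makes $m$ accelerated ascent steps on $F(x,y)+L\|x-c\|^2$, each preceded by five descent steps. The sequence $\mb s_r$ carries a second momentum from one epoch to the next. The anchor sits at the extrapolated point $\mb w_r$, and every ascent step is pulled back toward it with weight $\frac1{m+1}$. This pull pays for the variance of (\ref{query}) although the components need not be concave.

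The schedule has three phases. Given integers $T_0,T\ge1$, draw $\hat r$ uniformly from $\{T_0,\dots,T_0+T-1\}$, independently of everything else, and put $r_\out=\hat r+T_0$. Epochs with $T_0\le r<\hat r$ are \emph{moving} and have $\beta_r=\beta$. The first $T_0$ and the last $T_0$ epochs are \emph{frozen} and have $\beta_r=0$.

\section{Theoretical Analysis}
\subsection{Convergence Rate}
\begin{assumption}[Mean-squared smoothness]\label{as:smooth}
For all $z,z'$, $\ \frac1N\sum_{k,i}\|\nabla f_i^{(k)}(z)-\nabla f_i^{(k)}(z')\|^2\le L^2\|z-z'\|^2$.
\end{assumption}
\begin{assumption}[Strong concavity]\label{as:concave}
$F(x,\cdot)$ is $\mu$-strongly concave for every $x$, and $\Phi_*\triangleq\inf\Phi>-\infty$.
\end{assumption}
In contrast to \cite{gao}, the components need not be individually $L$-smooth, and the local functions need not be concave in $y$. Let $y^*(x)=\arg\max_yF(x,y)$, let $\Delta>0$ be an upper bound on $\Phi(x_0)-\Phi_*$, and put
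\[
G_0^2=\frac1K\sum_k\|\nabla f^{(k)}(z_0)\|^2,\qquad G_1^2=\frac1N\sum_{k,i}\|\nabla f_i^{(k)}(z_0)\|^2,\qquad\ell=\log\Big(2\kappa^2\Big(1+\frac{G_0^2}{L\Delta}\Big)\Big).
\]
For a constant $A\ge1$, the parameters are
\begin{equation}\label{params}
\begin{gathered}
m=\big\lfloor\min\{\sqrt\kappa,N^{1/4}\}\big\rfloor,\qquad\theta=\sqrt{\frac{m(m+1)}{48\kappa}},\qquad\beta=\frac1A,\qquad T_0=\Big\lceil\frac{12\ell}\theta\Big\rceil,\\
p=\min\Big\{1,\frac{Am^3}N\Big\},\qquad q=\min\Big\{1,\frac{A\omega\kappa}{\sqrt N}\Big\},\qquad\rho=\frac1{AK\kappa^2}.
\end{gathered}
\end{equation}
The remaining choices come in two options. The first is the main one. The second avoids an additive cost of $N$, as DSGDA does.
\begin{itemize}
\item \textbf{Option I.} Take $\omega=1$ and $u_0^{(k)}=\nabla f^{(k)}(z_0)$. Take $\pi_r=q$ in moving epochs and $\pi_r=1$ in frozen ones.
\item \textbf{Option II.} Take $\omega=\kappa$, $\pi_r=q$ for all $r$, and $u_0^{(k)}=\frac1{qn}\sum_{i\in\mathcal S^{(k)}}\nabla f_i^{(k)}(z_0)$ with sampling probability $q$. Here $\Delta$ must also be at least $\Phi(x_0)-F(z_0)+G_1^2/L$. (The bound of \cite{gao} likewise depends on the initial dual error and on $G_1$.)
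\end{itemize}

\begin{theorem}\label{thm:main}
There are absolute constants $A$ and $C$ such that the following holds. Under Assumptions~\ref{as:graph}--\ref{as:concave}, run Algorithm~\ref{alg} with the parameters (\ref{params}) and either option. Then for every $T\ge1$ and every worker $k$,
\begin{equation}\label{rate}
\E\Big[\|\nabla\Phi(x_\out^{(k)})\|^2+L^2\|y_\out^{(k)}-y^*(x_\out^{(k)})\|^2\Big]\le\frac{CL\Delta}{\theta T}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
With $T=\lceil CL\Delta/(\theta\epsilon^2)\rceil$, the left side of (\ref{rate}) is at most $\epsilon^2$. The number of rounds is
\[
O\Big(\chi\sqrt\kappa\Big(\frac{L\Delta}{\epsilon^2}+\ell\Big)\Big),\qquad\text{where }\chi=O\Big(\frac{\log(2\kappa K)}{\sqrt{1-\lambda}}\Big)\text{ for Chebyshev gossip}.
\]
The expected number of component gradients, summed over all workers, is
\begin{align*}
&O\Big(\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}\frac{L\Delta}{\epsilon^2}+(N+N^{3/4}\sqrt\kappa)\,\ell\Big)&&\text{under Option I},\\
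&O\Big(\sqrt N\kappa^2\Big(\frac{L\Delta}{\epsilon^2}+\log(2\kappa)\Big)\Big)&&\text{under Option II}.
\end{align*}
The expected cost of each worker is $1/K$ of the total.
\end{corollary}

\begin{remark}
Compared with DSGDA, Option I lowers the leading sample cost by a factor of at least $\sqrt K\kappa^2/(1-\lambda)^2$. The number of rounds drops by $\kappa^{5/2}/(1-\lambda)^{3/2}$, up to the factor $\log(2\kappa K)$. Option II has no additive $N$ and still gains $\sqrt K\kappa/(1-\lambda)^2$ in samples. In exchange, our method uses several rounds per step and occasionally computes full local gradients. Also, (\ref{rate}) bounds the error measure of \cite{gao} at the returned point instead of on average along the trajectory.
\end{remark}

\begin{remark}
Theorem 1 of \cite{peng} states the following for $N\ge2$ and $\epsilon^2/(L\Delta)$ below an absolute constant. Suppose a randomized algorithm achieves $\E\|\nabla\Phi(x_\out)\|\le\epsilon$ on all instances that satisfy Assumptions~\ref{as:smooth}--\ref{as:concave}, $\Phi(0)-\Phi_*\le\Delta$ and $\|\nabla F(0)\|^2\le2L\Delta$. Then its worst-case expected number of component queries is $\Omega(N+\Lambda L\Delta/\epsilon^2)$. This covers decentralized algorithms, so Option I matches the lower bound up to a constant once $L\Delta/\epsilon^2\ge\ell\max\{1,\sqrt N/\kappa\}$. For $K=1$ and $\kappa\ge\sqrt N$, our cost on this class is $O(N^{3/4}\sqrt\kappa\,(L\Delta/\epsilon^2+\log(2\kappa)))$, against $O(N^{3/4}\sqrt\kappa\,\log^2(2+\kappa)\,L\Delta/\epsilon^2)$ in \cite{peng}.
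\end{remark}

For the communication lower bound, call an algorithm \emph{zero-respecting} if it obeys these rules. Worker $k$ has a set $I_k$ of known coordinates, initially empty. It may evaluate its own component gradients at any number of points supported in $I_k$, and the supports of the answers are added to $I_k$. A round adds to $I_k$ the sets of its neighbors. The output is supported in $\bigcup_kI_k$. Started at the origin, DSGDA, DREAM and Algorithm~\ref{alg} are zero-respecting.

\begin{theorem}\label{thm:lower}
Suppose the network contains two sets of at least $K/4$ workers each, at distance $D\ge1$ from one another. Let $\kappa\ge56$ and $\epsilon^2\le L\Delta/378$. There is an instance with $z_0=0$, $\Phi(0)-\Phi_*\le\Delta$ and $G_1^2\le L\Delta$, in which every component is $L$-smooth and $\mu$-strongly concave in $y$, with the following property. Every zero-respecting algorithm needs $\Omega(D\sqrt\kappa L\Delta/\epsilon^2)$ rounds to output an $x$ with $\|\nabla\Phi(x)\|<2\epsilon$.
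\end{theorem}

\begin{remark}
On the line graph, let $I-W$ be a quarter of the Laplacian. Then $1-\lambda=\sin^2(\frac{\pi}{2K})$ and we can take $D=\Theta(K)=\Theta(1/\sqrt{1-\lambda})$, which gives the entry in Table~\ref{tab}. On lines, rings and two-dimensional grids, $D$ can be taken of the order of the diameter. With tree averaging on these networks, the leading terms of both complexities are optimal up to constants.
\end{remark}

\subsection{Proof Sketch}\label{sec:sketch}
Dividing all components by $L$ does not change the iterates. We therefore take $L=1$ and $\mu=1/\kappa$ in the proof of Theorem~\ref{thm:main}. The function $F_c(x,y)=F(x,y)+\|x-c\|^2$ is $1$-strongly convex and $3$-smooth in $x$. It has a unique saddle point $z_c=(x_c,y_c)$, with value $P(c)=\min_x\{\Phi(x)+\|x-c\|^2\}$. We measure progress toward $z_c$ by
\begin{equation}\label{energy}
\begin{aligned}
\Psi_c(x,y)&=P(c)-F_c(x,y)+\|\nabla_xF_c(x,y)\|^2,\\
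\cE_c(x,y,s)&=(1-\theta)\Psi_c(x,y)+\tfrac\mu2\|s-y_c\|^2.
\end{aligned}
\end{equation}
Although $\Psi_c$ need not be convex, it has the lower and upper models that an acceleration proof requires (Lemma~\ref{lem:merit}). The key step is Lemma~\ref{lem:epoch}. It shows that $6m$ queries with total batch size $O(m^3)$ each reduce $\cE_c$ by a factor $1-\Omega(m/\sqrt\kappa)$. No subproblem is solved to high accuracy, so no logarithm appears.

Let $e_r^{(k)}=u_r^{(k)}-\nabla f^{(k)}(a_r^{(k)})$ and $\sigma_r=[\mb x_r]+[\mb y_r]+[\mb s_r]+[\mb c_r]$. For a fixed schedule, define
\begin{gather*}
\cE_r=\E\,\cE_{\bar c_r}(\bar x_r,\bar y_r,\bar s_r),\qquad\cC_r=\E\big(\sigma_r^2+[\mb h_r]^2\big),\qquad U_r=\omega^2\kappa\,\E\|\bar e_r\|^2,\\
P_r=\E P(\bar c_r),\qquad\Gamma_r=\E\|\bar c_r-x_{\bar c_r}\|^2.
\end{gather*}
With the absolute constant $C_1$ of Lemma~\ref{lem:rec}, the potential function is
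\begin{equation}\label{potential}
H_r=P_r-\Phi_*+V_r+\frac{3C_1\theta}qU_r,\qquad V_r=\cE_r+C_1\kappa\,\cC_r.
\end{equation}
We show that
\begin{equation}\label{descent}
H_{r+1}-H_r\le-\frac\theta{24}\big(\beta_r\Gamma_r+V_r+U_r\big).
\end{equation}
After the first phase, $H_r=O(\Delta)$. The second phase finds a nearly stationary center, and the third turns it into a nearly stationary point of $\Phi$. Complete proofs are in Appendix~\ref{app}.

\section{Conclusion}
A single method attains the optimal leading sample complexity for problem (\ref{loss}) and, up to one logarithm, the optimal number of rounds. Two questions remain. We do not know whether the logarithm can be removed on all networks. The sample lower bound uses mean-squared smoothness, so better rates may be possible when every component is $L$-smooth. This paper is theoretical: we have not optimized the constants and report no experiments.

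\appendix
\section{Supplementary Materials}\label{app}
Until the end of the proof of Theorem~\ref{thm:main}, we take $L=1$ and use the notation of Section~\ref{sec:sketch}. There, $\lesssim$ and $O(\cdot)$ hide absolute constants that \emph{do not depend on $A$}. We require finitely many times that $A$ exceed such a constant.

The lemmas hold for any deterministic schedule with $\beta_r\in\{0,1/A\}$ and $\pi_r\in\{q,1\}$. All random variables take finitely many values, so all expectations are finite. From (\ref{params}),
\begin{equation}\label{facts}
\theta\le\tfrac14,\qquad\theta^{-2}\le24\kappa,\qquad1\le m^2\le\min\{\kappa,12\theta\kappa\},\qquad
\frac{1-p}{pN}\le\frac1{Am^3},\qquad\frac{1-q}{qN}\le\frac q{A^2\omega^2\kappa^2}.
\end{equation}
Strong concavity gives $\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yF(x,y^*(x'))\|\le\|x-x'\|$. Hence $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$ (Danskin's theorem) is $2\kappa$-Lipschitz, as in \cite{lin}. We also have $y_c=y^*(x_c)$, $\nabla\Phi(x_c)=2(c-x_c)$ and $\Phi_*\le P(c)\le\Phi(c)$.

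\begin{lemma}\label{lem:sample}
For fixed families $\mb z,\mb z'$, let $\tau^2=\tau(\mb z,\mb z')^2=\frac1N\sum_{k,i}\|\nabla f_i^{(k)}(z^{(k)})-\nabla f_i^{(k)}(z'^{(k)})\|^2$. Then
\[
\tau\le\|\bar z-\bar z'\|+[\mb z]+[\mb z'],\qquad\Big\|\frac1K\sum_k\nabla f^{(k)}(z^{(k)})-\nabla F(\bar z)\Big\|\le[\mb z].
\]
Write $\cD_p(\mb z,\mb z')^{(k)}=\nabla f^{(k)}(z^{(k)})-\nabla f^{(k)}(z'^{(k)})+\zeta^{(k)}$. The $\zeta^{(k)}$ are independent with mean zero, and for every $p\in[1/N,1]$,
\[
\E\|\bar\zeta\|^2=\frac1{K^2}\sum_k\E\|\zeta^{(k)}\|^2=\frac{1-p}{pN}\tau^2,\qquad\sum_k\E\|\cD_p(\mb z,\mb z')^{(k)}\|^2\le2K^2\tau^2.
\]
\end{lemma}
\begin{proof}
Assumption~\ref{as:smooth} gives $\frac1N\sum_i\|\nabla f_i^{(k)}(z^{(k)})-\nabla f_i^{(k)}(\bar z)\|^2\le\|z^{(k)}-\bar z\|^2$ for each $k$. So the $\tau$-distance from $\mb z$ to the constant family $\bar z$ is at most $[\mb z]$. The triangle inequality and Jensen's inequality give the first two claims. Each index contributes to $\E\|\zeta^{(k)}\|^2$ its squared gradient difference times $\frac{1-p}{pn^2}$, which gives the variance formula. Finally, the squared norms of the means sum to at most $K\tau^2$, and the variances sum to at most $K^2\tau^2$.
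\end{proof}

\begin{lemma}\label{lem:merit}
Fix $c$ and $(\tilde x,\tilde y)$, and let $\varphi(y)=P(c)-F_c(\tilde x,\tilde y)-\langle\nabla_yF(\tilde x,\tilde y),y-\tilde y\rangle$. For all $x,y,s,\delta$,
\begin{align}
\Psi_c(x,y)&\ge\varphi(y)+\tfrac14\|x-\tilde x\|^2+\tfrac\mu2\|y-\tilde y\|^2,\label{low}\\
\Psi_c(\tilde x,y)&\le\varphi(y)+\tfrac52\|y-\tilde y\|^2+2\|\nabla_xF_c(\tilde x,\tilde y)\|^2,\label{up}\\
\Psi_c(x,y)&\ge\tfrac14\|x-x_c\|^2+\tfrac\mu2\|y-y_c\|^2,\qquad\Psi_c(z_c)=0,\label{growth}\\
\sqrt{\cE_{c+\delta}(x,y,s)}&\le\sqrt{\cE_c(x,y,s)}+8\|\delta\|,\qquad\|z_{c+\delta}-z_c\|^2\le100\kappa\|\delta\|^2.\label{shift}
\end{align}
\end{lemma}
\begin{proof}
Let $g=\nabla_xF_c(x,y)$. By strong convexity,
\[
F_c(\tilde x,y)\ge F_c(x,y)+\langle g,\tilde x-x\rangle+\tfrac12\|\tilde x-x\|^2\ge F_c(x,y)-\|g\|^2+\tfrac14\|\tilde x-x\|^2.
\]
By strong concavity, $P(c)-F_c(\tilde x,y)\ge\varphi(y)+\frac\mu2\|y-\tilde y\|^2$. These two inequalities give (\ref{low}). Taking $(\tilde x,\tilde y)=z_c$, for which $\varphi\equiv0$, gives (\ref{growth}). By smoothness, $P(c)-F_c(\tilde x,y)\le\varphi(y)+\frac12\|y-\tilde y\|^2$ and $\|\nabla_xF_c(\tilde x,y)\|^2\le2\|\nabla_xF_c(\tilde x,\tilde y)\|^2+2\|y-\tilde y\|^2$. This gives (\ref{up}).

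Since $P(c)\ge\min_{x'}F_c(x',y)\ge F_c(x,y)-\frac12\|g\|^2$, we have $\|g\|^2\le2\Psi_c(x,y)$. Using $x_c$ as a trial point in the definition of $P(c+\delta)$,
\begin{equation}\label{Pshift}
P(c+\delta)-P(c)\le\|x_c-c-\delta\|^2-\|x_c-c\|^2.
\end{equation}
Also $\nabla_xF_{c+\delta}(x,y)=g-2\delta$. Hence, at the point $(x,y)$,
\[
\Psi_{c+\delta}\le\Psi_c+\langle2(x-x_c)-4g,\delta\rangle+4\|\delta\|^2\le\Psi_c+(4+4\sqrt2)\sqrt{\Psi_c}\,\|\delta\|+4\|\delta\|^2\le\big(\sqrt{\Psi_c}+5\|\delta\|\big)^2.
\]
At $(x,y)=z_c$, this and (\ref{growth}) give $\frac14\|x_{c+\delta}-x_c\|^2+\frac\mu2\|y_{c+\delta}-y_c\|^2\le25\|\delta\|^2$. Both parts of (\ref{shift}) follow, the first by the triangle inequality in $\mathbb R^2$ and $5\sqrt2\le8$.
\end{proof}

Now fix an epoch $r$. Let $\mb z_j$ and $\mb g_j$, $1\le j\le6m$, be its query points and answers in order. By (\ref{mix}) and (\ref{page}), $\bar h_r=\bar u_r$. Therefore
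\begin{equation}\label{decomp}
\bar g_j=\nabla F(\bar z_j)+b_j+\xi_j,\qquad b_j=\bar e_r+\frac1K\sum_k\nabla f^{(k)}(z_j^{(k)})-\nabla F(\bar z_j).
\end{equation}
Here $\xi_j$ is the vector $\bar\zeta$ of Lemma~\ref{lem:sample}. It has mean zero given everything that precedes query $j$. Put
\[
R=\frac1m\sum_j\E\|\bar z_j-\bar a_r\|^2,\qquad B=\frac1m\sum_j\E\|b_j\|^2,\qquad\Xi=\frac1m\sum_j\E\|\xi_j\|^2.
\]
Let $\cE_r^+=\E\,\cE_{\bar c_r}(\bar x_{r+1},\bar y_{r+1},\bar s_{r+1})$ be the energy after the epoch, measured at the old center.

\begin{lemma}\label{lem:epoch}
There is an absolute constant $C_0$ such that
\[
\cE_r^++\frac R{C_0m^2}\le\Big(1-\frac\theta4\Big)\cE_r+C_0\big(m\Xi+\theta\kappa B\big).
\]
\end{lemma}
\begin{proof}
The updates are linear in the iterates and the answers, and $\cM$ preserves means. So the means obey the same updates, with answers $\bar g_j$. In this proof all vectors are means, and we drop the bars and the index $r$. Let $d_t=\|\hat x_t-\hat x_{t-1}\|$. Let $\eta_t$ be the largest value of $\|b_j+\xi_j\|$ over the five descent queries of step $t$, so that $\sum_t\E\eta_t^2\le2m(B+\Xi)$.

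\emph{Step 1: the descent steps.} The map $x'\mapsto c-\frac12\nabla_xF(x',\tilde y_t)$ is a $\frac12$-contraction, and its fixed point $x^\circ$ minimizes $F_c(\cdot,\tilde y_t)$. Thus $\|\hat x_{t,i}-x^\circ\|\le2^{-i}\|\hat x_{t-1}-x^\circ\|+\eta_t$. Taking $i=5$ and using $\|\hat x_{t-1}-x^\circ\|\le d_t+\|\hat x_t-x^\circ\|$, we get $\|\hat x_t-x^\circ\|\le d_t/31+2\eta_t$. Since $F_c$ is $3$-smooth in $x$ and $36/961\le1/24$,
\begin{equation}\label{xsteps}
2\|\nabla_xF_c(\hat x_t,\tilde y_t)\|^2\le\frac{d_t^2}{24}+144\eta_t^2,\qquad\|\hat x_{t,i}-\hat x_t\|\le2d_t+5\eta_t\quad(0\le i\le5).
\end{equation}

\emph{Step 2: the inner momentum.} Let $\varphi_t$ be the affine function of Lemma~\ref{lem:merit} at $(\hat x_t,\tilde y_t)$, and let $\psi_t=\Psi_c(\hat x_t,\hat y_t)$. Apply (\ref{up}) at $\hat y_t$, noting that $\hat y_t-\tilde y_t=\alpha_t(v_t-v_{t-1})$. Then apply (\ref{low}) at $(\hat x_{t-1},\hat y_{t-1})$. This gives
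\[
\psi_t\le(1-\alpha_t)\Big(\psi_{t-1}-\frac{d_t^2}4\Big)+\alpha_t\varphi_t(v_t)+\frac52\alpha_t^2\|v_t-v_{t-1}\|^2+\frac{d_t^2}{24}+144\eta_t^2.
\]
Multiply by $S_t=t(t+1)/2$. We have $S_t(1-\alpha_t)=S_{t-1}$, $S_t\alpha_t=t$ and $S_t\alpha_t^2\le2$. For $t\ge2$ we have $S_t\le3S_{t-1}$, so the coefficient of $d_t^2$ is negative. Summing over $t$,
\begin{equation}\label{inner}
S_m\psi_m\le\frac{\|\hat x_1-x\|^2}{24}+\sum_{t=1}^m\Big(t\varphi_t(v_t)+5\|v_t-v_{t-1}\|^2+144S_t\eta_t^2\Big).
\end{equation}

\emph{Step 3: the linear terms.} Let $y^\theta=(1-\theta)y+\theta y_c$. Then $w-y^\theta=\theta(s-y_c)$ and $v^+-y^\theta=\theta(s^\circ-y_c)$. Let $g'_t,b'_t,\xi'_t$ be the $y$-blocks of the vectors in (\ref{decomp}) for the ascent query of step $t$. We have
\[
t\varphi_t(v_t)=t\varphi_t(y^\theta)-t\langle g'_t,v_t-y^\theta\rangle+t\langle b'_t+\xi'_t,v_t-y^\theta\rangle,
\]
and we bound the three terms in turn. First, (\ref{low}) at $(x,y)$ and at $z_c$, together with $\theta\le\frac14$, gives
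\[
\varphi_t(y^\theta)\le(1-\theta)\Psi_c(x,y)-\tfrac3{16}\|\hat x_t-x\|^2.
\]
Second, the update of $v_t$ reads $tg'_t=12(v_t-v_{t-1})+\frac{12}m(v_t-w)$. Hence
\begin{align*}
-t\langle g'_t,v_t-y^\theta\rangle={}&6\big(\|v_{t-1}-y^\theta\|^2-\|v_t-y^\theta\|^2-\|v_t-v_{t-1}\|^2\big)\\
&+\tfrac6m\big(\|w-y^\theta\|^2-\|v_t-y^\theta\|^2-\|v_t-w\|^2\big).
\end{align*}
By convexity, $6\|v_m-y^\theta\|^2+\frac6m\sum_t\|v_t-y^\theta\|^2\ge12\|v^+-y^\theta\|^2$. Since $v_0=w$ and $12\theta^2=S_m\mu/2$,
\[
-\sum_tt\langle g'_t,v_t-y^\theta\rangle\le\frac{S_m\mu}2\big(\|s-y_c\|^2-\|s^\circ-y_c\|^2\big)-6\sum_t\|v_t-v_{t-1}\|^2-\frac6m\sum_t\|v_t-w\|^2.
\]
Third, $v_{t-1}$ and $y^\theta$ are determined before the query, so $\E\langle\xi'_t,v_{t-1}-y^\theta\rangle=0$. Young's inequality gives
\begin{align*}
\E\,t\langle\xi'_t,v_t-y^\theta\rangle&\le\E\|v_t-v_{t-1}\|^2+\tfrac{t^2}4\E\|\xi'_t\|^2,\\
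t\langle b'_t,v_t-y^\theta\rangle&\le\tfrac1m\|v_t-w\|^2+\tfrac{t\theta\mu}8\|s-y_c\|^2+\big(\tfrac{mt^2}4+2t\theta\kappa\big)\|b'_t\|^2.
\end{align*}
Insert these bounds into (\ref{inner}) and take expectations. The terms $\|v_t-v_{t-1}\|^2$ cancel, and $\frac3{16}-\frac1{24}\ge\frac18$. Put $Q=\frac1m\sum_t\E(\|v_t-w\|^2+\|\hat x_t-x\|^2)$. Dividing by $S_m\in[m^2/2,m^2]$ and using $m^2\le12\theta\kappa$, we obtain
\begin{equation}\label{almost}
\E\Big[\psi_m+\frac\mu2\|s^\circ-y_c\|^2\Big]+\frac Q{8m^2}\le\Big(1+\frac\theta4\Big)\cE_r+O(m\Xi+\theta\kappa B).
\end{equation}

\emph{Step 4: the outer momentum.} By convexity and (\ref{growth}), $\frac\mu2\|s^+-y_c\|^2\le(1-\frac\theta2)\frac\mu2\|s^\circ-y_c\|^2+\frac\theta2\psi_m$. So $\cE_r^+\le(1-\frac\theta2)\E[\psi_m+\frac\mu2\|s^\circ-y_c\|^2]$. Multiplying (\ref{almost}) by $1-\frac\theta2\ge\frac78$ gives
\begin{equation}\label{withQ}
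\cE_r^++\frac Q{10m^2}\le\Big(1-\frac\theta4\Big)\cE_r+O(m\Xi+\theta\kappa B).
\end{equation}

\emph{Step 5: the query points.} We have $\hat y_t=S_t^{-1}\sum_{i=1}^tiv_i$ and $\sum_{t\ge i}S_t^{-1}\le2/i$. Jensen's inequality gives $\sum_t\|\hat y_t-w\|^2\le2\sum_t\|v_t-w\|^2$, and then $\sum_t\|\tilde y_t-w\|^2\le3\sum_t\|v_t-w\|^2$. By (\ref{xsteps}), $\|\hat x_{t,i}-x\|\le3\|\hat x_t-x\|+2\|\hat x_{t-1}-x\|+5\eta_t$. The query points are $(\hat x_{t,i},\tilde y_t)$ for $0\le i\le5$, and the anchor is $(x,w)$. Hence $R\lesssim Q+B+\Xi$. Since $\theta\kappa\ge1/12$, the lemma follows from (\ref{withQ}).
\end{proof}

For the next two lemmas, put
\[
Y_r=\cE_r+\kappa\cC_r+U_r/\omega^2+\beta_r^2\Gamma_r.
\]

\begin{lemma}\label{lem:consensus}
If $A$ is large enough, then
\[
\cE_r^+\le\Big(1-\frac\theta4\Big)\cE_r+O(\theta)\big(\kappa\cC_r+U_r/\omega^2\big),\qquad\E\sigma_{r+1}^2\lesssim\rho^2Y_r.
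\]
\end{lemma}
\begin{proof}
Let $\Sigma=\sigma_r+m\sum_j[\mb g_j]$. Each inner iterate is a convex combination of $\mb x_r,\mb y_r,\mb s_r,\mb c_r$ and earlier inner iterates, plus possibly a block of a new answer with a coefficient of size at most $m$. By induction, all inner iterates, as well as $\mb w_r$, $\mb v^+$ and $\mb c^+$, have deviation at most $\Sigma$. Thus $[\mb z_j]\le2\Sigma$ and $[\mb a_r]\le2\Sigma$, and $\tau_j\triangleq\tau(\mb z_j,\mb a_r)\le\|\bar z_j-\bar a_r\|+4\Sigma$.

By (\ref{mix}) and Lemma~\ref{lem:sample}, $\E([\mb g_j]^2)\le\rho^2(2\cC_r+4K^2\E\tau_j^2)$. The Cauchy--Schwarz inequality then gives
\[
\E\Sigma^2\le2\cC_r+12m^3\sum_j\E\big([\mb g_j]^2\big)\lesssim\cC_r+m^4\rho^2K^2\big(\cC_r+R+\E\Sigma^2\big).
\]
Since $m^4\rho^2K^2\le1/(A\kappa)^2$, for large $A$ this implies
\begin{equation}\label{Sigma}
\E\Sigma^2\lesssim\cC_r+\frac R{A^2\kappa^2}.
\end{equation}
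Lemma~\ref{lem:sample}, (\ref{facts}) and (\ref{decomp}) give $B\lesssim\E\|\bar e_r\|^2+\E\Sigma^2$ and $\Xi\lesssim(R+\E\Sigma^2)/(Am^3)$. Using (\ref{Sigma}), $m^2\le\kappa$ and $\theta\kappa\ge1/12$, we get
\[
m\Xi+\theta\kappa B\lesssim\frac R{Am^2}+\theta\big(\kappa\cC_r+U_r/\omega^2\big).
\]
For large $A$, the term with $R$ is absorbed by half of the term $R/(C_0m^2)$ in Lemma~\ref{lem:epoch}. This proves the first claim.

Since $\cE_r^+\ge0$, the other half gives $R\lesssim m^2Y_r\le\kappa Y_r$. Then $\E\Sigma^2\lesssim Y_r/\kappa$ by (\ref{Sigma}). Finally $[\mb s^+]\le\Sigma+2\Sigma/\theta$, so $\sigma_{r+1}\lesssim\rho\Sigma/\theta$. The second claim follows from $\theta^{-2}\le24\kappa$.
\end{proof}

\begin{lemma}\label{lem:rec}
There is an absolute constant $C_1\ge1$, independent of $A$, such that for all large enough $A$, with $V_r=\cE_r+C_1\kappa\cC_r$,
\begin{align}
P_{r+1}&\le P_r-\beta_r\theta\Gamma_r+6\beta_r\theta V_r,\label{recP}\\
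V_{r+1}&\le\big(1-\tfrac\theta{12}\big)V_r+2C_1\theta\big(U_r/\omega^2+\beta_r^2\Gamma_r\big),\label{recV}\\
U_{r+1}&\le(1-\pi_r)\Big(U_r+\frac qA\big(V_r+U_r+\beta_r^2\Gamma_r\big)\Big).\label{recU}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{growth}), $\theta\le\frac14$ and the definition of $\mb w_r$,
\begin{equation}\label{dist}
\E\|\bar x_r-x_{\bar c_r}\|^2\le6\cE_r,\qquad\E\|\bar y_r-y_{\bar c_r}\|^2\le3\kappa\cE_r,\qquad\E\|\bar a_r-z_{\bar c_r}\|^2\le8\kappa\cE_r.
\end{equation}

\emph{The center.} Let $\delta=\bar c_{r+1}-\bar c_r=\beta_r\theta(\bar x_r-\bar c_r)$. By (\ref{Pshift}) and convexity of the squared norm,
\[
P(\bar c_{r+1})-P(\bar c_r)\le\beta_r\theta\big(\|\bar x_r-x_{\bar c_r}\|^2-\|\bar c_r-x_{\bar c_r}\|^2\big),
\]
which gives (\ref{recP}). Moreover, $\E\|\delta\|^2\lesssim\beta_r^2\theta^2(\cE_r+\Gamma_r)$. By (\ref{shift}) and Young's inequality, $\cE_{r+1}\le(1+\frac\theta8)\cE_r^++O(1/\theta)\E\|\delta\|^2$. Apply Lemma~\ref{lem:consensus} and $\beta_r\le1/A$. For an absolute constant $C_1\ge1$, which we now fix, and all large $A$,
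\begin{equation}\label{recE}
\cE_{r+1}\le\big(1-\tfrac\theta{10}\big)\cE_r+C_1\theta\big(\kappa\cC_r+U_r/\omega^2+\beta_r^2\Gamma_r\big).
\end{equation}

\emph{The estimator.} Let $\tau=\tau(\mb a_{r+1},\mb a_r)$. Compare the two anchors through $z_{\bar c_r}$ and $z_{\bar c_{r+1}}$. By Lemma~\ref{lem:sample}, (\ref{dist}) and (\ref{shift}), and then by (\ref{recE}) and Lemma~\ref{lem:consensus},
\begin{equation}\label{move}
\E\tau^2\lesssim\kappa\big(\cE_r+\cE_{r+1}+\E\|\delta\|^2\big)+\E\sigma_r^2+\E\sigma_{r+1}^2\lesssim\kappa Y_r.
\end{equation}
With probability $\pi_r$, all $e_{r+1}^{(k)}$ vanish. Otherwise $e_{r+1}^{(k)}=e_r^{(k)}+\zeta^{(k)}$, where the $\zeta^{(k)}$ are conditionally independent with mean zero. By Lemma~\ref{lem:sample} and (\ref{facts}),
\[
U_{r+1}\le(1-\pi_r)\Big(U_r+\frac q{A^2\kappa}\E\tau^2\Big).
\]
For large $A$, (\ref{recU}) follows from (\ref{move}) and $Y_r\le V_r+U_r/\omega^2+\beta_r^2\Gamma_r$.

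\emph{The tracker.} The initial errors $e_0^{(k)}$ are independent with mean zero. By induction, the recursion above gives $\E\langle e_r^{(k)},e_r^{(k')}\rangle=0$ for $k\ne k'$. Hence $\sum_k\E\|e_r^{(k)}\|^2=K^2\E\|\bar e_r\|^2$. The increment $\mb u_{r+1}-\mb u_r$ equals either $\cD_1(\mb a_{r+1},\mb a_r)-\mb e_r$ or $\cD_q(\mb a_{r+1},\mb a_r)$. Therefore
\[
\E\big([\mb h_{r+1}]^2\big)\lesssim\rho^2\big(\cC_r+K^2\E\tau^2+K^2\E\|\bar e_r\|^2\big)\lesssim\rho^2K^2\kappa Y_r.
\]
With Lemma~\ref{lem:consensus}, this gives $\kappa\cC_{r+1}\lesssim Y_r/(A\kappa)^2\lesssim\theta Y_r/A$. Add $C_1$ times this bound to (\ref{recE}) and use $\theta\le1-\frac\theta{10}$:
\[
V_{r+1}\le\big(1-\tfrac\theta{10}\big)V_r+C_1\theta\big(U_r/\omega^2+\beta_r^2\Gamma_r\big)+O(\theta/A)\,Y_r.
\]
For large $A$ this implies (\ref{recV}).
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
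Fix $A\ge216C_1$ large enough for the lemmas. Since $\pi_r\ge q$ and $\beta_r\le1/A$, Lemma~\ref{lem:rec} shows that the potential (\ref{potential}) satisfies
\[
H_{r+1}-H_r\le-\beta_r\theta\Big(1-\frac{5C_1}A\Big)\Gamma_r-\theta\Big(\frac1{12}-\frac{9C_1}A\Big)V_r-C_1\theta\Big(1-\frac3A\Big)U_r.
\]
This proves (\ref{descent}). Note that $H_r\ge0$ and $(1-\frac\theta{12})^{T_0}\le e^{-\ell}\le\kappa^{-2}$.

\emph{First phase.} We claim that $H_{T_0}\lesssim\Delta$. The mean center stays at $x_0$, so $P_r-\Phi_*\le\Delta$ for $r\le T_0$. By (\ref{growth}) and $P(x_0)\le\Phi(x_0)$,
\[
\cE_0\le2\Psi_{x_0}(z_0)\le2\big(\Phi(x_0)-F(z_0)+G_0^2\big)\le3\kappa G_0^2,
\]
where the last step uses $\Phi(x_0)-F(z_0)\le\frac\kappa2\|\nabla_yF(z_0)\|^2$.

Under Option I, $\cC_0\le\rho^2KG_0^2$ and $U_r=0$ for $r\le T_0$. So (\ref{recV}) gives $V_{T_0}\le e^{-\ell}V_0\lesssim e^{-\ell}\kappa G_0^2\le\Delta$. Under Option II, the computation of Lemma~\ref{lem:sample}, with $G_1$ in place of $\tau$, gives $U_0\le qG_1^2$ and $\cC_0\le2\rho^2K^2G_1^2$. Since $G_0\le G_1$, the extra condition on $\Delta$ yields $H_{T_0}\le H_0\lesssim\Delta$.

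\emph{Second phase.} Consider the schedule in which all epochs $T_0,\dots,T_0+T-1$ are moving. Summing (\ref{descent}) gives
\begin{equation}\label{avg}
\frac1T\sum_{r=T_0}^{T_0+T-1}(\Gamma_r+V_r+U_r)\le\frac{24AH_{T_0}}{\theta T}\lesssim\frac{A\Delta}{\theta T}.
\end{equation}
Given $\hat r$, the actual schedule agrees with this one before epoch $\hat r$. So the two have the same values of $\Gamma_{\hat r}$, $V_{\hat r}$ and $U_{\hat r}$.

\emph{Third phase.} Condition on $\hat r$ and put $Z=V_{\hat r}+U_{\hat r}$. We claim that $V_{r_\out}\lesssim Z/\kappa^2$. Under Option I, $V_{\hat r+1}\lesssim Z$ and $U_r=0$ for $r>\hat r$, so the claim follows from (\ref{recV}). Under Option II, (\ref{recV}), (\ref{recU}) and $A\ge25C_1$ show by induction that $U_r\le Z$ and $V_r\le24C_1Z$ for all $r\ge\hat r$. Iterating (\ref{recV}) with $\omega=\kappa$ then gives $V_{r_\out}\le e^{-\ell}Z+24C_1Z/\kappa^2$.

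The mean center $c=\bar c_{\hat r}$ does not change in this phase. By (\ref{dist}) and the definition of $\cC_r$, every worker satisfies
\[
\E\|x_\out^{(k)}-x_c\|^2\lesssim V_{r_\out},\qquad\E\|y_\out^{(k)}-y_c\|^2\lesssim\kappa V_{r_\out}.
\]
Recall that $\nabla\Phi(x_c)=2(c-x_c)$ and $y_c=y^*(x_c)$. The Lipschitz bounds on $\nabla\Phi$ and $y^*$ give
\[
\E\Big[\|\nabla\Phi(x_\out^{(k)})\|^2+\|y_\out^{(k)}-y^*(x_\out^{(k)})\|^2\;\Big|\;\hat r\Big]\lesssim\Gamma_{\hat r}+\kappa^2V_{r_\out}\lesssim\Gamma_{\hat r}+V_{\hat r}+U_{\hat r}.
\]
Averaging over $\hat r$ by (\ref{avg}) and restoring $L$ proves (\ref{rate}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
From here on $A$ is a fixed constant. We have $1/\theta\le7\sqrt\kappa/m$ and $m\ge\frac12\min\{\sqrt\kappa,N^{1/4}\}$. There are at most $T-1=O(\frac{\sqrt\kappa}m\frac{L\Delta}{\epsilon^2})$ moving epochs and $2T_0=O(\frac{\sqrt\kappa}m\ell)$ frozen ones. Each epoch calls $\cM$ $6m+2$ times, which gives the number of rounds.

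In expectation, an epoch uses at most $12mpN+2qN+\pi_rN$ component gradients, and $mpN=O(m^4)$. The initialization costs no more than this bound for a frozen epoch.

Under Option I, a moving epoch costs $O(m^4+\min\{N,\kappa\sqrt N\})=O(m^2\sqrt N)$, and a frozen epoch costs $O(N)$. The stated bound follows from $m\sqrt{N\kappa}\le\Lambda$ and $N\sqrt\kappa/m\le2(N+N^{3/4}\sqrt\kappa)$.

Under Option II, every epoch costs $O(\min\{N,\kappa^2\sqrt N\})$, and $\ell=O(\log(2\kappa))$. If $\kappa\le\sqrt N$, then $\sqrt\kappa/m\le2$. Otherwise $N\sqrt\kappa/m\le2N^{3/4}\sqrt\kappa\le2\kappa\sqrt N$. The stated bound follows in both cases. All workers sample at the same rates, so their expected costs are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a chain in the sense of \cite{carmon}, route its links through dual paths as in \cite{li,zhang}, and divide the links between two distant groups as in \cite{scaman}. The notation of this proof is local, and subscripts denote coordinates.

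\emph{The function.} Let
\[
J=\Big\lfloor\frac{L\Delta}{378\epsilon^2}\Big\rfloor\ge1,\qquad M=\big\lfloor\sqrt{\kappa/14}\big\rfloor\ge2,\qquad\nu=1-\frac1M,\qquad b=\nu^{1-M}<3,\qquad\gamma=\sqrt{(1-\nu^2)b}<2.
\]
Let $\psi(t)=2\,\mathrm{dist}(t,[0,1])^2$, and for $v\in\mathbb R^M$ let
\[
Q(v)=\nu\sum_{l=1}^{M-1}(v_{l+1}-v_l)^2+(1-\nu)^2\|v\|^2+\nu(1-\nu)(v_1^2+v_M^2).
\]
The matrix of $Q$ is tridiagonal, with diagonal $(1,1+\nu^2,\dots,1+\nu^2,1)$ and off-diagonal entries $-\nu$. Direct multiplication shows that its inverse has entries $\nu^{|l-l'|}/(1-\nu^2)$. For $x\in\mathbb R^J$ and $y_1,\dots,y_J\in\mathbb R^M$, with the conventions $x_0=1$ and $x_{J+1}=0$, define
\[
\hat F(x,y)=\sum_{j=1}^J\Big(\psi(x_j)-\frac b2(x_{j-1}^2+x_j^2)+\gamma(x_{j-1}y_{j,1}-x_jy_{j,M})-\frac12Q(y_j)\Big).
\]
The maximum over $y_j$ of the last two terms is $\frac b2(x_{j-1}^2+x_j^2)-x_{j-1}x_j$. Hence
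\[
\hat\Phi(x)\triangleq\max_y\hat F(x,y)=\sum_{j=1}^J\big(\psi(x_j)-x_{j-1}x_j\big),\qquad\partial_j\hat\Phi(x)=\psi'(x_j)-x_{j-1}-x_{j+1}.
\]
Since $\psi(t)-t^2\ge-2$, we have $\hat\Phi(0)-\inf\hat\Phi\le2J+\frac12\le3J$.

Suppose $x_J=0$, and let $-\eta=\min_jx_j\le0$. At a minimizing index, $\partial_j\hat\Phi\le-2\eta$. At the first index with $x_j<1$, $\partial_j\hat\Phi\le-1+\eta$. So $\|\nabla\hat\Phi(x)\|\ge\max\{2\eta,1-\eta\}\ge\frac23$.

\emph{The split.} Order the $J(M+1)$ coordinates as $y_{1,1},\dots,y_{1,M},x_1,y_{2,1},\dots,x_J$. Then $\hat F$ is a separable function plus one \emph{link} for each pair of consecutive coordinates. A link has one of the forms $\gamma x_{j-1}y_{j,1}$ (with $j\ge2$), $-\frac\nu2(y_{j,l+1}-y_{j,l})^2$ or $-\gamma x_jy_{j,M}$. Every link is $2$-smooth and concave in $y$. The separable part is $6$-smooth and $M^{-2}$-strongly concave in $y$. Its gradient at the origin is $\gamma$ in the first coordinate and zero in the others.

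Let $\mathcal A$ and $\mathcal B$ be the two sets of workers. Every worker receives the separable part. Workers in $\mathcal A$ also receive the odd-numbered links multiplied by $K/|\mathcal A|$, and workers in $\mathcal B$ the even-numbered links multiplied by $K/|\mathcal B|$. The resulting functions $\hat f^{(k)}$ average to $\hat F$. Links of equal parity involve disjoint coordinates, so each $\hat f^{(k)}$ is $14$-smooth. Set
\[
f_i^{(k)}(z)=\frac{L\sigma^2}{14}\hat f^{(k)}(z/\sigma),\qquad\sigma=\frac{42\epsilon}L.
\]
These components are $L$-smooth and strongly concave in $y$ with modulus $L/(14M^2)\ge\mu$. Also $\Phi(0)-\Phi_*\le378J\epsilon^2/L\le\Delta$ and $G_1^2=9\gamma^2\epsilon^2\le L\Delta$. Finally, $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $x_J=0$.

\emph{Counting rounds.} Link $l$ joins coordinates $l$ and $l+1$, and its gradient vanishes when both are zero. So coordinates become known in order, and coordinate $l+1$ first appears at an owner of link $l$ who knows coordinate $l$. Until then, for $l\ge2$, only owners of link $l-1$ can create coordinate $l$. They are at distance at least $D$ from the owners of link $l$. Thus at least $D$ rounds separate the first appearances of coordinates $l$ and $l+1$. The last coordinate $x_J$ cannot be known before
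\[
D\big(J(M+1)-2\big)\ge\tfrac12DJM=\Omega\big(D\sqrt\kappa\,L\Delta/\epsilon^2\big)
\]
rounds have been completed. Any earlier output has $x_J=0$.
\end{proof}

\end{document}
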